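# Lower bounds for conjugate-free robust counterparts of uncertain linear programs with general convex uncertainty sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorissen, Ben-Tal, Blanc and den Hertog (2014) solve a robust linear program through a dual problem that contains the perspectives of the functions defining the uncertainty region, and not their conjugates. We show that in general this cannot be done in the primal. We consider primal formulations in which the defining function occurs only through upper bounds on its perspective. If the other constraints are quadratic, possibly nonconvex, then for certain non-explicit symmetric regions in $\mathbb R^n$ every formulation of polynomial size is conservative by a factor of order $\sqrt n$. An ellipsoid already attains this factor, and a constant factor requires exponential size. We also give two explicit regions without an exact formulation of any size. The first is a Bregman region with three scenarios, where the other constraints may involve polynomials, exponentials and logarithms. The second arises from polynomial uncertainty, where the other constraints may involve linear matrix inequalities and tame convex functions that have at most three variables or a positive definite Hessian on the whole space.

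## 1 Introduction

In Robust Optimization (RO), an uncertain constraint is replaced by its robust counterpart (RC), which imposes it for every parameter in an uncertainty region. The RC of a linear constraint is usually reformulated with dual cones (Ben-Tal et al. 2009) or with conjugate functions (Ben-Tal et al. 2015). Either way, a dual description of the region is needed.

Gorissen et al. (2014) avoid this by solving the optimistic dual of Beck and Ben-Tal (2009), in which the original functions appear through their perspectives. They name two drawbacks: integer variables cannot be handled directly, and the primal solution must be recovered from multipliers. Both would disappear if the primal RC could be written with the same perspectives. Later general frameworks still use conjugates in the primal (Zhen et al. 2021), or start from a conic representation (Jin et al. 2025).

The purpose of this paper is to prove that this improvement is impossible in general. In Section 2 we allow arbitrary quadratic side constraints, which include semidefinite constraints and binary variables. In the worst case, polynomially many copies of the perspective then improve on an ellipsoidal approximation by at most a constant factor, although one copy suffices for an exact dual. Section 3 transfers the bounds to the globalized robust counterpart. Sections 4 and 5 give explicit regions without an exact formulation, one based on the Bregman distance and one on nonlinear uncertainty.

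The closest earlier results concern lifts of convex sets. If a convex body has a lift over a cone, its polar has a lift over the dual cone (Gouveia et al. 2013). Counting gives exponential lower bounds for linear and semidefinite lifts (Rothvoss 2013, Briët et al. 2015). Some convex semialgebraic sets have no semidefinite lift (Scheiderer 2018), and neighborliness obstructs lifts over cones with short chains of faces (Fawzi 2019, Saunderson 2020). In these results the admissible cones come from a class that is restricted in advance. To our knowledge, ours are the first lower bounds for an RC in which the formulation may also use any number of copies of the uncertainty region itself.

## 2 A lower bound for primal formulations of the Robust Counterpart

Consider a robust linear program with compact uncertainty regions $\mathcal U_i=\{a: f_i(a)\le0\}$, where the $f_i$ are closed proper convex functions:

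$$\text{(R-LP)}\qquad \max_x\{c^\top x:\ a_i^\top x\le b_i\quad \forall a_i\in\mathcal U_i\ \ \forall i\}.$$

Under boundedness and a Slater condition, its value equals that of the convex optimistic dual (Gorissen et al. 2014):

$$\text{(COD-LP)}\qquad \min_{y\ge0,\,v}\Big\{b^\top y:\ \sum_i v_i=c,\quad y_if_i(v_i/y_i)\le0\ \ \forall i\Big\}.$$

At $y_i=0$ the perspective is read as the recession function.

It suffices to study one constraint, with region $\mathcal U=\{a\in\mathbb R^n:f(a)\le0\}$. Its RC is the set

$$R(\mathcal U)=\{(x,b):\ a^\top x\le b\quad\forall a\in\mathcal U\}.$$

A reformulation that works for every objective and with any further constraints has to describe this set. A *conjugate-free formulation* is a set of the form

$$\text{(CF)}\qquad X=\{(x,b):\ \exists z,\ \ w=(x,b,z)\in C,\ \ y_k\ge0,\ \ y_kf(v_k/y_k)\le\sigma_k,\ \ k=1,\dots,K\},$$

where $v_k,y_k,\sigma_k$ are affine functions of $w$, and $C$ collects the side constraints. All data may depend on $f$ in any way. The formulation is *exact* if $X=R(\mathcal U)$. For a region centered at the origin and $\tau\ge1$, it is a *$\tau$-approximation* if

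$$R(\tau\mathcal U)\subseteq X\subseteq R(\mathcal U).$$

Thus $f$ is used as in (COD-LP), and as disciplined convex programming uses a function known only to be convex (Grant et al. 2006). Constraints that bound $f$ from below or contain its derivatives are not covered, unless they happen to be admissible side constraints.

We call (CF) *quadratic of size $N$* if $w$ has at most $N$ entries, $K\le N$, and $C$ is given by at most $N$ polynomial inequalities of degree at most two. These may be nonconvex and may have arbitrary real coefficients. Binary variables ($z^2=z$) and semidefinite constraints ($Z=GG^\top$) are therefore included at polynomial cost.

The obstruction is that enlarging $\mathcal U$ relaxes the perspective constraints but tightens the RC. This alone proves nothing, since the coefficients may change with $\mathcal U$. We show that few coefficients cannot compensate. The first lemma is a form of the coding lemma of Paturi et al. (1999), and we use their argument. Write $[M]=\{1,\dots,M\}$.

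**Lemma 1** *Let $\mathcal T$ be a set of pairs $(j,T)$ with $j\in[M]$, $T\subseteq[M]$ and $|T|\le r$. Call $S\subseteq[M]$ consistent with $\mathcal T$ if, for all $j$,*

$$j\notin S\iff (j,T)\in\mathcal T\text{ for some }T\subseteq S.$$

*At most $2^{M-M/(2r+2)}$ consistent sets satisfy $|S|\le M/2$.*

**Proof.** Build a random set by visiting $[M]$ in uniformly random order. Reject $j$ automatically if $(j,T)\in\mathcal T$ for some set $T$ of elements already accepted. Otherwise decide by a fair coin.

Fix a consistent $S$ with $|S|\le M/2$. As long as the decisions agree with $S$, no element of $S$ is rejected automatically. Given the order, the output is therefore $S$ with probability $2^{-M+A}$, where $A$ is the number of automatic rejections in the run that produces $S$.

For each $j\notin S$, choose $T_j\subseteq S$ with $(j,T_j)\in\mathcal T$. With probability at least $1/(r+1)$, the element $j$ comes after all of $T_j$ and counts towards $A$. Hence $\mathbb EA\ge M/(2r+2)$. By Jensen's inequality, $S$ has probability at least $2^{-M+M/(2r+2)}$. These probabilities sum to at most one. ■

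Let $0<\delta<1$, and let $u_1,\dots,u_M\in\mathbb R^n$ be unit vectors with

$$|u_i^\top u_j|\le\delta\qquad\forall i\ne j.\tag{1}$$

Let $B$ be the Euclidean unit ball. For $S\subseteq[M]$, define

$$\mathcal U_S=\operatorname{conv}\big(\delta B\cup\{\pm u_j:j\in S\}\big),\qquad f_S(a)=\|a\|_S-1,$$

where $\|\cdot\|_S$ is the norm with unit ball $\mathcal U_S$. The perspective constraints of $f_S$ read $\|v_k\|_S\le y_k+\sigma_k$.

**Lemma 2** *There is an absolute constant $c_0>0$ with the following property. For all unit vectors that satisfy (1), there is a set $S$ such that every quadratic $\tau$-approximation (CF) for $f_S$ with $\tau<1/\delta$ has size at least $M^{c_0}$.*

**Proof.** Suppose that every $S$ has such an approximation of size $N$. Then $N\ge n+1\ge2$. It suffices to show that $M\le N^{O(1)}$, where all implied constants are absolute.

Pad the formulations to a common shape. Let $\theta$ consist of the $O(N^3)$ coefficients and the number $\beta=\delta\tau$. Let $X(\theta,T)$ be the set (CF) with coefficients $\theta$ and function $f_T$. Put $r=N(n+1)$. Then

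$$X(\theta,S)=\bigcup_{T\subseteq S,\ |T|\le r}X(\theta,T).\tag{2}$$

The inclusion $\supseteq$ holds because $\mathcal U_T\subseteq\mathcal U_S$. The reverse inclusion follows from Carathéodory's theorem, since each membership $v_k\in(y_k+\sigma_k)\mathcal U_S$ needs at most $n+1$ generators.

Associate with $\theta$ the table

$$\mathcal T(\theta)=\{(j,T):\ |T|\le r,\ (u_j,\beta)\in X(\theta,T)\}.$$

Let $\theta$ belong to the approximation for $S$. If $j\notin S$, the maximum of $a^\top u_j$ over $\mathcal U_S$ is $\delta$, so $(u_j,\beta)\in R(\tau\mathcal U_S)\subseteq X(\theta,S)$. If $j\in S$, this maximum is $1>\beta$, so $(u_j,\beta)\notin X(\theta,S)$. By (2), $S$ is consistent with $\mathcal T(\theta)$. At least $2^{M-1}$ sets have $|S|\le M/2$, so Lemma 1 gives

$$\log_2(\text{number of tables})\ge \frac{M}{2r+2}-1.\tag{3}$$

We now bound the number of tables from above, following Goldberg and Jerrum (1995). Two facts are needed (Basu et al. 2006, Chapters 7 and 14). First, an existential formula with $k$ quantified variables, $\ell$ free variables and $s$ polynomials of degree at most $d\ge2$ is equivalent to a quantifier-free formula with $(sd)^{O(k\ell)}$ polynomials of degree $d^{O(k)}$. Second, $s$ polynomials of degree at most $d\ge 2$ in $\ell$ variables have at most $(sd)^{O(\ell)}$ sign patterns.

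The inequality $\|v\|_T\le y+\sigma$ holds exactly when there are $e\in\mathbb R^n$ and $\mu,\lambda_j^\pm\ge0$ with

$$v=e+\sum_{j\in T}(\lambda_j^+-\lambda_j^-)u_j,\qquad e^\top e\le\delta^2\mu^2,\qquad \mu+\sum_{j\in T}(\lambda_j^++\lambda_j^-)\le y+\sigma.$$

For fixed $(j,T)$, the statement $(j,T)\in\mathcal T(\theta)$ is thus an existential formula in $\theta$, with $O(N^3)$ variables and $O(N^3)$ polynomials of degree at most three. It is decided by the signs of $2^{N^{O(1)}}$ polynomials in $\theta$ of degree $2^{N^{O(1)}}$. There are at most $(M+1)^{r+1}$ pairs $(j,T)$. Hence the left-hand side of (3) is at most $N^{O(1)}\log_2(M+1)$. Since $\log_2(M+1)\le2\sqrt M$, we obtain $M\le N^{O(1)}$. ■

Three choices of the vectors give the main result.

**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for all $n\ge16$. In each case there is a norm on $\mathbb R^n$, depending on the given parameter, such that the statement holds for all quadratic formulations (CF) with $f(a)=\|a\|-1$.*

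*(a) Given $\kappa\ge1$: every $\tau$-approximation of size at most $n^\kappa$ has $\tau\ge c\sqrt n/\kappa$.*

*(b) Given $\tau\ge1$: every $\tau$-approximation has size at least $\exp(cn/\tau^2)$.*

*(c) Given $0<\varepsilon\le1/16$: every $(1+\varepsilon)$-approximation has size at least $\varepsilon^{-cn}$.*

**Proof.** (a) Choose a prime $q$ with $\sqrt n/2\le q\le\sqrt n$, so that $q\ge n^{1/4}$. Let $k=\lceil4\kappa/c_0\rceil$. It suffices to prove $\tau\ge q/k$, which is trivial if $k\ge q$.

For $k<q$ we use the vectors of DeVore (2007). For each polynomial of degree at most $k$ over $\mathbb F_q$, take the normalized indicator vector of its graph in $\mathbb R^{q^2}\subseteq\mathbb R^n$. Two graphs share at most $k$ points, so (1) holds with $\delta=k/q$ and $M=q^{k+1}$. Since $M^{c_0}>n^\kappa$, Lemma 2 gives $\tau\ge q/k$.

For (b) and (c), note that $N\ge2$ and $N\ge M^{c_0}$ imply $N\ge(2M)^{c_0/(1+c_0)}$. It therefore suffices to bound $2M$.

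(b) Let $\delta=1/(2\tau)$, and take a maximal subset of $\{\pm n^{-1/2}\}^n$ that satisfies (1). By Hoeffding's inequality, each chosen vector excludes a fraction of at most $2\exp(-n\delta^2/2)$ of all candidates. Hence $2M\ge\exp(n/(8\tau^2))$.

(c) Let $\delta=1/(1+2\varepsilon)$, and take a maximal set of unit vectors that satisfies (1). The balls of radius $2\sqrt\varepsilon$ around the points $\pm u_j$ cover the unit sphere. Their projections cover the unit ball of $\mathbb R^{n-1}$. Comparing volumes gives $2M\ge(4\varepsilon)^{-(n-1)/2}\ge\varepsilon^{-n/8}$. ■

These bounds are matched by formulations that do not use $f$ at all. By John's theorem, every symmetric convex body admits an ellipsoid $\mathcal E$ with $\mathcal U\subseteq\mathcal E\subseteq\sqrt n\,\mathcal U$. Then $R(\mathcal E)$ is a $\sqrt n$-approximation of size $n+1$. So for each fixed $\kappa>1$, the best factor that size $n^\kappa$ can guarantee is $\Theta(\sqrt n)$.

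Likewise, take an $\varepsilon/(1+\varepsilon)$-net of $\mathcal U$ in its own norm, and scale it by $1+\varepsilon$. Its points give a linear $(1+\varepsilon)$-approximation with at most $(3+2/\varepsilon)^n$ constraints (see Barvinok (2014) for refinements). Hence (c), and (b) for fixed $\tau>1$, are sharp up to the constant in the exponent.

The norms in Theorem 1 are found by counting and need not have short descriptions. The theorem therefore concerns general convex functions, such as those supplied to a solver as a subroutine. Explicit functions are treated in Sections 4 and 5.

## 3 Globalized Robust Counterpart

The globalized robust counterpart of Gorissen et al. (2014) is

$$a^\top x\le b+\min_{a'\in\mathcal U'}h(a,a')\qquad\forall a\in\mathcal U,\tag{4}$$

where $\mathcal U'\subset\mathcal U$ and $h$ is a jointly convex distance. Their dual contains one copy of the perspective of $h$. In the primal, the distance alone can cause the difficulty.

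Take $\mathcal U'=\{0\}$, $\mathcal U=B$, $b=0$ and $h(a,a')=\|a-a'\|$, with a norm from Theorem 1. By homogeneity, the solution set of (4) is the unit ball $D$ of the dual norm. Suppose that a set $Y$ with $D/\tau\subseteq Y\subseteq D$ has a quadratic formulation of size $N$ that uses upper bounds on the perspective of $h$. Such a bound reads $\|v-v'\|\le\sigma$, which is a perspective constraint for $f$ with $y=0$. The set $\{(bx,b):x\in Y,\ b\ge0\}$ is then a quadratic $\tau$-approximation (CF) of size at most $4N$. Thus the bounds of Theorem 1 hold with size $4N$.

## 4 Bregman distance example

Let $\psi(u)=\mathbb E|u-Z|$, where $Z$ is standard normal with distribution function $\Phi$. This is the expected cost of a newsvendor with unit overage and underage costs. We have

$$F(u):=\psi'(u)=2\Phi(u)-1,\qquad g(u):=\psi''(u)=\sqrt{2/\pi}\,e^{-u^2/2},\qquad \psi(u)=g(u)+uF(u).$$

For three scenarios and a uniform estimate, the Bregman distance generated by $\sum_i\psi(p_i)$ gives the region

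$$\mathcal U=\Big\{p\in\mathbb R^3_+:\ \sum_ip_i=1,\quad\sum_i\psi(p_i)\le3\psi(1/3)+\rho\Big\}.\tag{5}$$

We assume $0<\rho<\psi(1)+2\psi(0)-3\psi(1/3)$, which says that $\mathcal U$ is neither a point nor the whole simplex. The dual needs three copies of the perspective of $\psi$ and is otherwise linear.

Call $C$ *elementary* if it is given by a Boolean combination of polynomial inequalities together with finitely many equations $w_i=\exp(w_j)$. With auxiliary variables, this covers all constraints built from arithmetic operations, real powers, exponentials, logarithms and maxima, whether convex or not. It also covers semidefinite constraints and binary variables.

**Theorem 2** *For the region (5), there is no exact formulation (CF) with an elementary set $C$. This holds even if the perspective constraints may be imposed on $\psi$ itself.*

We will find a direction that keeps the formulation feasible but leaves the RC. It comes from a derivation that respects the exponential function but not $\Phi$. For an open interval $I$, let $\mathcal A$ be the ring of real analytic functions on $I$, and let $\mathcal M$ be its field of fractions. An *exponential derivation* is an $\mathbb R$-linear derivation $\partial$ of $\mathcal M$ with $\partial e^v=e^v\partial v$ for all $v\in\mathcal A$.

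The next lemma uses the method of Ax (1971) and Rosenlicht (1976). For a single function it expresses that the error function is not exponentially algebraic, which is known (see Jaoui and Kirby 2025). We need it simultaneously for arbitrary analytic arguments.

**Lemma 3** *Let $u_1,\dots,u_K\in\mathcal A$ be nonconstant, with $u_k\ne\pm u_l$ for $k\ne l$. Then there is an exponential derivation with $\partial F(u_k)=g(u_k)\,\partial u_k+u_k$ for all $k$.*

**Proof.** Derivations are the $\mathcal M$-linear functionals on the space of Kähler differentials of $\mathcal M$ over $\mathbb R$. In this space, put

$$\eta(v)=e^{-v}de^v-dv,\qquad \omega_k=dF(u_k)-g(u_k)\,du_k.$$

The map $\eta$ is $\mathbb Q$-linear and vanishes on constants. Let $H$ be the $\mathcal M$-span of all $\eta(v)$. It suffices to show that the $\omega_k$ are linearly independent modulo $H$.

Define the Lie derivative by $L(p\,dq)=p'\,dq+p\,d(q')$, where the prime is the ordinary derivative on $I$. Direct computation gives $L\eta(v)=0$, $d\eta(v)=0$, and

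$$L\omega_k=g(u_k)u_k'\,\eta(-u_k^2/2),\qquad d\omega_k=g(u_k)\,du_k\wedge\eta(-u_k^2/2).\tag{6}$$

First, we recall why $\eta(v_1),\dots,\eta(v_m)$ are independent over $\mathcal M$ when the $v_l$ are $\mathbb Q$-independent modulo constants. Apply $L$ to a shortest relation with one coefficient equal to one. This shows that all coefficients are real. Express them as integer combinations of $\mathbb Q$-independent reals $\gamma_i$. Then $\sum_i\gamma_i\,de^{V_i}/e^{V_i}$ is exact, where the $V_i$ are integer combinations of the $v_l$, not all trivial. By Rosenlicht (1976, Proposition 4), exactness of $\sum_i\gamma_i\,dy_i/y_i$ with $\mathbb Q$-independent $\gamma_i$ forces every $y_i$ to be algebraic over $\mathbb R$. So every $V_i$ is constant, a contradiction.

Now suppose that $\omega=\sum_kc_k\omega_k\in H$ is a shortest relation. Discard the unused indices and normalize $c_1=1$. The coefficient vector of any other relation among these $\omega_k$ modulo $H$ is a multiple of $(c_k)$. Applying $L$ gives $\sum_kc_k'\omega_k\in H$, so the $c_k$ are nonzero reals.

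Choose $v_1=-u_1^2/2,v_2,\dots,v_m$, $\mathbb Q$-independent modulo constants, such that with $\eta_l=\eta(v_l)$,

$$\omega=\sum_lb_l\eta_l,\qquad -u_k^2/2=\sum_lq_{kl}v_l+\text{constant},\qquad b_l\in\mathcal M,\ q_{kl}\in\mathbb Q.$$

Applying $L$ to the first equation and using (6) gives $b_l=\sum_kc_kq_{kl}F(u_k)+\text{constant}$. Applying $d$ to the same equation then gives

$$\sum_l\Big(\sum_kc_kq_{kl}\,\omega_k\Big)\wedge\eta_l=0.\tag{7}$$

Since the $\eta_l$ are independent, each expression in parentheses lies in their span (Cartan's lemma), and hence in $H$. By minimality, $q_{kl}=q_{1l}$ for all $k$ and $l$. This has two consequences. Writing $u=u_1$, the difference $u_k^2-u^2$ is a constant, which is nonzero for $k\ne1$. Moreover, (7) becomes $\omega\wedge\eta_1=0$, so $\omega=b_1\eta_1$.

Put $y=e^{-u^2/2}$. Each $g(u_k)$ is a constant multiple of $y$. Thus $\sum_kc_kg(u_k)\,du_k=y\,dA$, where $A=\sum_k\alpha_ku_k$ with real $\alpha_k$ and $\alpha_1\ne0$. The equation $\omega=b_1\eta_1$ reads

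$$db_1-y\,dA=b_1(dy/y+u\,du).$$

So $G=b_1/y-A$ satisfies $dG=u(G+A)\,du$. Algebraically independent elements have independent differentials, so $G$ is algebraic over $\mathbb R(u)$, and $dG/du=u(G+A)$.

Take the normalized trace from $\mathbb R(u_1,\dots,u_K,G)$ to $\mathbb R(u)$. It commutes with $d/du$. It annihilates $u_k$ for $k\ne1$, because $u^2$ plus a nonzero constant is not a square in $\mathbb R(u)$. The trace $P$ of $G$ is therefore a rational function with

$$dP/du=uP+\alpha_1u^2.$$

Comparing pole orders shows that $P$ is a polynomial. Comparing degrees shows that $P=-\alpha_1u+\beta$ for a real $\beta$. The equation becomes $-\alpha_1=\beta u$, which is impossible. ■

The following lemma turns a derivation into a feasible direction.

**Lemma 4** *Let $C$ be elementary, let $w:I\to C$ be analytic, and let $\partial$ be an exponential derivation. For some $t_0\in I$ there is an analytic curve in $C$ through $w(t_0)$ with velocity $(\partial w)(t_0)$. Coordinates of $w$ that are constant on $I$ are constant on this curve.*

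**Proof.** We may assume that $w$ is nonconstant. Let $\xi$ be a maximal family of coordinates of $w$ that are algebraically independent over $\mathbb R$. Each $w_j$ is a simple root of a polynomial $P_j(\xi,\cdot)$ over $\mathbb R[\xi]$. Choose $t_0$ at which these roots remain simple and $\partial\xi$ has no pole. The implicit function theorem gives a Nash (analytic and algebraic) map $W$ on a ball around $\xi(t_0)$, with $w(t)=W(\xi(t))$ near $t_0$. Applying $\partial$ to $P_j(\xi,w_j)=0$ gives $\partial w=DW(\xi)\,\partial\xi$.

A nonzero Nash function on the ball cannot vanish along an arc of $\xi(t)$. Indeed, it satisfies a polynomial equation whose constant term is a nonzero element of $\mathbb R[\xi]$, and that term would also vanish along the arc. In particular, $W_j$ is constant whenever $w_j$ is.

Let $h$ have one component $\log W_i-W_j$ for each equation $w_i=\exp(w_j)$ in $C$, shrinking the ball so that these $W_i$ are positive. The minors of $Dh$ are Nash functions. After moving $t_0$ slightly, we may therefore assume that $Dh$ has constant rank near $\xi(t_0)$. We may also assume that, for each polynomial $Q$ in the description of $C$, the function $Q\circ W$ is identically zero or is nonzero at $\xi(t_0)$.

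Near $\xi(t_0)$, the set $\{h=0\}$ is then a manifold with tangent space $\ker Dh$, and $W$ maps it into $C$. The vector $(\partial\xi)(t_0)$ is tangent to it, because $\partial w_i/w_i=\partial w_j$ for each exponential equation. Take a curve in this manifold with that velocity and apply $W$. ■

**Proof of Theorem 2.** Suppose that $X=R(\mathcal U)$. The recession function of $\psi$ is the absolute value. Replace the $k$th perspective constraint by $\psi(u_k)\le s_k$, with new variables $u_k$ and $s_k$, and add to $C$ the condition

$$(y_k=0,\ |v_k|\le\sigma_k)\quad\text{or}\quad(y_k>0,\ v_k=y_ku_k,\ y_ks_k\le\sigma_k).$$

This leaves $X$ unchanged and $C$ elementary. Every point of $X$ now has a lift with $s_k=\psi(u_k)$ for all $k$. We call such a lift tight.

By the choice of $\rho$, the Bregman constraint is active at some point in the relative interior of the simplex. By strict convexity, its gradient along the simplex is nonzero there. So it is active along a nonconstant analytic arc $p(t)$ in $\mathcal U$. Put

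$$x_i(t)=F(p_i(t)),\qquad b(t)=p(t)^\top x(t).$$

The gradient inequality shows that $(x(t),b(t))\in R(\mathcal U)$.

The pairs $(t,w)$ in which $w$ is a tight lift of $(x(t),b(t))$ form a semianalytic set. Such a set is a countable union of connected analytic manifolds (Bierstone and Milman 1988, Section 2). Its projection to $t$ is an interval, so $t$ has a nonzero differential somewhere on one of these manifolds. This gives an analytic tight lift $w(t)$ on a subinterval $I$. Shrink $I$ so that the nonconstant functions among the $u_k$ and $p_i$ have no zeros.

Apply Lemma 3 to these nonconstant functions, keeping one representative of each class $\{u,-u\}$. Since $F$ is odd and $g$ is even, $\partial F(u)=g(u)\partial u+u$ holds for all of them. From $\psi=g+uF$ and $\partial g(u)=-ug(u)\partial u$, we obtain

$$\partial\psi(u)-F(u)\,\partial u=u^2>0.\tag{8}$$

For constant $u$, the left-hand side is zero. Since $\sum_i\psi(p_i)$ is constant, (8) gives

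$$\partial b-p^\top\partial x=\sum_iF(p_i)\,\partial p_i=-\sum_{i:\ p_i\text{ nonconstant}}p_i^2<0.\tag{9}$$

Move forward along the curve of Lemma 4. Constraints with constant $u_k$ remain tight. By (8), every other slack $s_k-\psi(u_k)$ becomes positive. Hence $(x,b)$ initially stays in $X$. By (9), however, $b-p(t_0)^\top x$ becomes negative, so $(x,b)$ leaves $R(\mathcal U)$. ■

## 5 Nonlinear uncertainty example

The region (5) could be handled by adding one univariate function, the conjugate of $\psi$, to the solver. We now give a region for which no tame univariate functions suffice. Consider the constraint

$$\sum_{1\le|\alpha|\le6}\zeta^\alpha x_\alpha\le b\qquad\forall\zeta\in[-1,1]^3.$$

As in the third example of Gorissen et al. (2014), the nonlinearity can be absorbed into a convex region:

$$\mathcal U=\operatorname{conv}\{(\zeta^\alpha)_{1\le|\alpha|\le6}:\ \zeta\in[-1,1]^3\}\subset\mathbb R^{83}.\tag{10}$$

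The dual needs one copy of the cone $K_{\mathcal U}=\{(v,y):y\ge0,\ v\in y\mathcal U\}$.

Fix an o-minimal expansion of the real field, and call its definable sets and functions *tame* (van den Dries 1998). For example, all elementary sets are tame in the real exponential field (Wilkie 1996).

**Theorem 3** *For the region (10), $R(\mathcal U)$ is not a projection of the solution set of finitely many constraints $A_k(w)\in C_k$, where each $A_k$ is affine and each $C_k$ is tame and of one of the following types:*

*(a) a positive semidefinite cone;*

*(b) a pointed closed convex cone whose unit extreme generators form a set of dimension at most three;*

*(c) the epigraph of a $C^2$ function on some $\mathbb R^m$ whose Hessian is positive definite everywhere.*

Type (b) includes $K_{\mathcal U}$ and its analogues of every degree. It also includes every tame pointed closed convex cone of dimension at most five. After factoring out lines, it therefore covers the perspectives of all tame closed proper convex functions of at most three variables, and in particular the exponential and power cones.

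The case with only type (a) is due to Scheiderer (2018), and we use his idea of passing to lowest-order Taylor forms. The main new step is type (b), which allows the region itself.

**Proof.** For $r>0$, consider the scaled Motzkin form

$$m_r(h)=r^4h_1^4h_2^2+r^2h_1^2h_2^4+h_3^6-3r^2h_1^2h_2^2h_3^2.$$

It is nonnegative and is not a sum of squares. It is also extremal: every sextic form between $0$ and $m_r$ is a multiple of $m_r$ (Choi and Lam 1977, Reznick 1978). Different values of $r$ give nonproportional forms. The three partial derivatives of $m_r$ are linearly independent, since they have different parities.

Suppose that a formulation exists, and let $\mathcal W$ be its solution set. For $\xi\in(-1,1)^3$ and $r>0$, the nonnegative polynomial $\zeta\mapsto m_r(\xi-\zeta)$ equals $b-\sum_\alpha\zeta^\alpha x_\alpha$ for a point $(x,b)\in R(\mathcal U)$. By definable choice, this point has a tame lift $w(\xi,r)\in\mathcal W$.

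We first factorize the slack, as in Gouveia et al. (2013). Let $F_k$ be the smallest face of $C_k$ that contains $A_k(\mathcal W)$. A relative interior point of $\mathcal W$ is mapped into the relative interior of every $F_k$. For each $\zeta$ in the cube, the affine function $b-\sum_\alpha\zeta^\alpha x_\alpha$ is nonnegative on $\mathcal W$. By convex duality (Rockafellar 1970, Section 16), it equals $\sum_k\ell_{k,\zeta}\circ A_k$, where $\ell_{k,\zeta}$ is affine and nonnegative on $F_k$. Thus

$$m_r(\xi-\zeta)=\sum_k\ell_{k,\zeta}\big(A_k(w(\xi,r))\big).\tag{11}$$

For $\zeta$ in the open cube, all summands vanish at $\xi=\zeta$. Hence $\ell_{k,\zeta}$ is linear whenever $F_k$ is a cone.

Write $A_k(w(\xi,r))$ in terms of tame functions of $(\xi,r)$ as follows:

- For type (a), write it as $G^2$ with $G$ positive semidefinite.
- For type (b), write it as a finite sum of terms $\mu e$, where $\mu\ge0$ and $e$ is a unit extreme generator of $F_k$.
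- For type (c), with function $\varphi$, write it as $(u,s)$ with $s\ge\varphi(u)$.

By cell decomposition, there is an open box $\Omega\times J$ of pairs $(\xi,r)$ on which $G,\mu,e,u,s$ are all $C^7$, and each $e$ has constant rank. This rank is at most three. We may also assume that each of $\mu$, $\partial e/\partial r$ and $s-\varphi(u)$ vanishes either everywhere or nowhere on the box. None of these choices depends on $\zeta$.

Fix $\zeta\in\Omega$ and use the coordinate $h=\xi-\zeta$. Split the summands of type (b) into their terms $\mu\,\ell(e)$. Then (11) writes $m_r(h)$ as a finite sum of nonnegative $C^7$ functions $T(h,r)$. Each is $O(\|h\|^6)$. Its Taylor form $T^r$ of degree six in $h$ is therefore nonnegative, and these forms sum to $m_r$. By extremality, every $T^r$ is a nonnegative multiple of $m_r$. We obtain a contradiction by showing that all of them are zero.

*Type (a).* Here $T=\|PG\|_F^2$ for a constant matrix $P$. The entries of $PG$ are $O(\|h\|^3)$, so $T^r$ is a sum of squares of cubic forms. Hence $T^r=0$.

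*Type (b).* Let $T=\mu\,\ell(e)$, and suppose that $T^{r_0}\ne0$. Then $\mu>0$, and $\ell(e)=O(\|h\|^6)$ uniformly for $r$ near $r_0$. The Taylor expansion of $\ell(e)$ in all four variables $(h,r-r_0)$ therefore begins with a sextic form that does not involve $r-r_0$. This form is a positive multiple of $m_{r_0}(h)$.

By the rank theorem, locally $\ell(e)=\chi\circ\pi$, where $\pi$ is a $C^7$ submersion with $\ker D\pi=\ker De$. Composing with a local section of $\pi$ shows that $\chi$ is $C^7$ and vanishes to order six. The leading form of $\ell(e)$ thus factors through $D\pi(0,r_0)$, so it is invariant under translations by $\ker De(0,r_0)$. This kernel is nonzero, because $e$ has rank at most three. Since the partial derivatives of $m_{r_0}$ are independent, the kernel is the $r$-axis.

It follows that $\partial e/\partial r$ vanishes at one point, and hence on the whole box. Then, for every $r\in J$,

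$$T^r=\frac{\mu(0,r)}{\mu(0,r_0)}\,T^{r_0}.$$

This is a positive multiple of $m_{r_0}$. For $r\ne r_0$ it cannot also be a multiple of $m_r$, a contradiction.

*Type (c).* The proper faces of the epigraph are points, and for these $T=0$. Otherwise $\ell$ is nonnegative on the whole epigraph and vanishes at $(u_0,s_0)=(u,s)(0,r)$. If $\ell\ne0$, then $s_0=\varphi(u_0)$ and $\ell$ defines the tangent hyperplane there. Thus $s=\varphi(u)$ on the box, and for some $\lambda>0$,

$$T=\lambda\,(u-u_0)^\top\nabla^2\varphi(u_0)(u-u_0)+o(\|u-u_0\|^2).$$

Positive definiteness gives $u-u_0=O(\|h\|^3)$ for fixed $r$. So $T^r$ is again a sum of squares, and $T^r=0$. ■
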